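\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fk}{\mathfrak{k}}
\newcommand{\ft}{\mathfrak{t}}
\newcommand{\fn}{\mathfrak{n}}
\newcommand{\id}{\mathrm{id}}

\title{Consistent Transformations in Transfer Learning\\
Are Affine up to an Exponential Link}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A common form of transfer learning uses source features to transform the target output, fits a model to the transformed data, and transforms the predictions back. Minami, Fukumizu, Hayashi and Yoshida showed that, for a scalar output and the squared loss, this procedure is consistent only if the transformations are affine. They left other losses open. This paper determines all consistent transformations for outputs of any dimension and for every differentiable convex loss of the residual that is strictly convex near its minimum. No regularity is assumed of the transformations. They are exactly the maps that become affine, with a linear part in an explicit group, after a coordinatewise exponential link determined by the loss. We deduce which losses admit non-affine transformations, and show that invertible non-affine ones first appear in dimension two.
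\end{abstract}

\section{Introduction}
Transfer learning (TL) compensates for a shortage of target data with knowledge acquired on source tasks. In hypothesis transfer learning (HTL), this knowledge enters through source features $\bm{f_s}$, which are used to turn the target output into a variable that is easier to learn. One may subtract a source prediction \cite{KO} or apply a more general transformation \cite{Du}. A minimal requirement is consistency: an optimal prediction of the transformed output should be mapped back to an optimal prediction of the original output, whatever the target distribution.

For a scalar output and the squared loss, Theorem 2.4 of \cite{MFHY} shows that consistency, together with differentiability and invertibility conditions, forces the predictor to have the form $g_1(\bm{f_s})+g_2(\bm{f_s})g_3(\bm{x})$. That paper observes through examples that the answer depends on the loss, and leaves a general theory to future work. The difficulty is that the optimal prediction is no longer linear in the distribution and usually has no closed form. With several outputs, both the loss and the transformation may also couple the coordinates.

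This study solves the problem for losses $\rho(y-\hat y)$ on $\R^d$, where $\rho$ is differentiable, convex, and strictly convex near the origin. The class contains the Huber, expectile, LINEX and $p$-th power ($p>1$) losses. The consistent predictors take the form
\[
h^{-1}\bigl(g_1(\bm{f_s})+G_2(\bm{f_s})\,h(g_3(\bm{x}))\bigr),
\]
where each coordinate of $h$ is the identity or an exponential. We call this the \emph{link-affine model transfer}.

The contributions are the following:
\begin{itemize}
\item We give a necessary and sufficient condition for consistency in every dimension. The link $h$ and the permitted matrices $G_2$ are read off from the loss.
\item The transformations need not be differentiable, invertible or measurable, and the loss need not have a second derivative. Consistency is required only for finitely supported distributions.
\item We identify the losses for which the affine conclusion of \cite{MFHY} survives, both with and without its invertibility assumption.
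\end{itemize}

\section{Transformation Functions for Convex Losses}
\subsection{Link-Affine Model Transfer}
Let the output space be $\R^d$. The procedure of \cite{Du,MFHY} has three steps:
\begin{enumerate}
\item Replace each output $y_i$ by $\phi(y_i,\bm{f_s}(\bm{x}_i))\in\R^d$.
\item Fit an intermediate model $\hat g$ to the transformed sample.
\item Predict the target output by $\psi(\hat g(\bm{x}),\bm{f_s}(\bm{x}))$.
\end{enumerate}
As in Section A.1 of \cite{MFHY}, the same loss is used to fit $\hat g$ and to evaluate the final prediction. At the population level, each input can be treated separately. We therefore fix $\bm{x}$, suppress $\bm{f_s}$, and regard $\phi$ and $\psi$ as maps $\R^d\to\R^d$. For a random vector $Y$, the set of optimal predictions is
\[
T(Y)=\operatorname*{arg\,min}_{a\in\R^d}\E\,\rho(Y-a).
\]

\begin{assumption}[Loss]\label{as:loss}
The function $\rho:\R^d\to[0,\infty)$ is convex and differentiable, $\rho(0)=0$, and $\rho$ is strictly convex on an open ball $B$ centered at $0$.
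\end{assumption}

\begin{assumption}[Consistency]\label{as:cons}
For every $Y$ taking finitely many values and every $g\in T(\phi(Y))$, we have $\psi(g)\in T(Y)$.
\end{assumption}

The result is stated in terms of three objects attached to the loss.

\paragraph{Blocks.}
Call $\rho$ \emph{decomposable} if $\R^d$ is a direct sum of two nonzero subspaces such that $\rho(u+u')=\rho(u)+\rho(u')$ for all $u$ in the first and $u'$ in the second. Repeated splitting writes $\rho$ as a sum of indecomposable losses on independent subspaces, called \emph{blocks}. We fix any such decomposition and take coordinates adapted to it. A linear change of coordinates does not affect either assumption.

\paragraph{The link.}
Let $h_\kappa(u)=(e^{\kappa u}-1)/\kappa$ and $h_0(u)=u$, the exponential transformations of \cite{Manly}. A block is \emph{exponential} if it is one-dimensional and its derivative is
\begin{equation}\label{eq:expblock}
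\pm c_\pm|h_\kappa(u)|^p\quad\text{for }\pm u>0,
\qquad\text{where }\kappa\in\R\text{ and }p,c_+,c_->0.
\end{equation}
Expansion at $0$ shows that these parameters are unique. An exponential block is \emph{flat} if $p=1$ and $c_+=c_-$. Thus a flat block is quadratic if $\kappa=0$, and is a multiple of the LINEX loss $e^{\kappa u}-\kappa u-1$ \cite{Zellner} otherwise.

The \emph{link} $h:\R^d\to\R^d$ acts as $h_\kappa$ on each exponential block and as the identity on the other blocks. Let $\sigma$ be the loss obtained from $\rho$ by replacing every $\kappa$ in \eqref{eq:expblock} with $0$.

\paragraph{Admissible matrices.}
Collect the flat blocks into one subspace $\Y_0$, possibly zero, and let $\Y_1,\dots,\Y_k$ carry the other blocks. Then $\sigma(z)=\sum_{i=0}^k\sigma_i(z_i)$, where $\sigma_0$ is a positive definite quadratic form and $\sigma_1,\dots,\sigma_k$ are indecomposable and not quadratic. An invertible matrix $A$ is \emph{admissible} if
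\[
Az=(A_0z_0,\,A_1z_{\pi(1)},\dots,A_kz_{\pi(k)}),
\qquad
\sigma_l\circ A_l=c_l\,\sigma_{\pi(l)}\quad(1\le l\le k),
\]
for a permutation $\pi$, linear maps $A_l$ and constants $c_l>0$. Such a matrix mixes the flat blocks freely and preserves the other blocks up to order and scale.

\begin{theorem}\label{thm:main}
Under Assumption \ref{as:loss}, arbitrary maps $\phi,\psi:\R^d\to\R^d$ satisfy Assumption \ref{as:cons} if and only if
\[
(i)\ \ \psi\circ\phi=\id,
\hspace{40pt}
(ii)\ \ h(\phi(y))=Ah(y)+b\quad\text{for all }y\in\R^d,
\]
for some admissible matrix $A$ and some $b\in\R^d$. In that case, $T(\phi(Y))\subset\phi(\R^d)$ and $\psi(T(\phi(Y)))\subset T(Y)$ for every $Y$ such that $\E\rho(Y-a)$ and $\E\rho(\phi(Y)-a)$ are finite for all $a$.
\end{theorem}

The proof is in Sections \ref{sec:equation}--\ref{sec:finish} of the Supplementary Material. We first turn consistency into a functional equation, and use the solution of Hilbert's fifth problem for local groups to show that $\phi$ is smooth. We then compute all infinitesimal symmetries of the equation. The central step shows that a non-affine symmetry forces the loss to split off a one-dimensional block. Finally, $\phi$ induces an automorphism of the algebra of symmetries, which gives (ii).

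A pair $(A,b)$ with $A$ admissible defines a transformation exactly when $Ah(\R^d)+b\subset h(\R^d)$. On the range of $\phi$, we then have $\psi(g)=h^{-1}(A^{-1}h(g)-A^{-1}b)$. Letting $G_2=A^{-1}$ and $g_1=-A^{-1}b$ depend on $\bm{f_s}$ gives the model displayed in the introduction.

\subsection{Relation to Existing Results}
For $d=1$ and $\rho(u)=u^2$, Theorem \ref{thm:main} gives the conclusion of Theorem 2.4 of \cite{MFHY} without its differentiability and invertibility assumptions. Property (i) for general losses, and its proof by point masses, are due to \cite{MFHY}.

The closest other work concerns scalar means. Two deviation means, or two scalar $Z$-estimators, coincide when their estimating functions agree up to a factor depending on the parameter, and under mild conditions only then \cite{Daroczy,BP}. A vector version of this principle is given in \cite{DFZ}, and Lemma \ref{lem:equation} adapts it to irregular transformations. For $d=1$ and strictly convex losses, the resulting equation is of the type solved in \cite{Lundberg,AMNP}, so that case of Theorem \ref{thm:main} is essentially classical. Those methods rely on the order of the real line. Our contribution is the classification in every dimension, which to our knowledge was not known for any $d\ge2$.

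Commutation with increasing maps is used in \cite{Chambers} to axiomatize quantiles, and \cite{BL} computes the group of increasing bijections that commute with a Lambda-quantile. Both works treat scalar outputs. In \cite{FZ}, the group is given and scoring functions that respect it are sought. In \cite{TP}, the loss is transformed along with the variables. Here the loss is fixed and the transformation is unknown.

\section{Consequences for Model Design}
\subsection{Existence of Non-Affine Transformations}
The next result, proved in Section \ref{sec:cor}, describes how far the affine conclusion extends.

\begin{corollary}\label{cor}
Let Assumption \ref{as:loss} hold.
\begin{enumerate}
\item[(a)] There is a consistent pair with non-affine $\phi$ if and only if $\rho$ has an exponential block with $\kappa\ne0$. In particular, there is none if $\rho$ is even or is indecomposable with $d\ge2$.
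\item[(b)] There is a consistent pair with non-affine $\phi$ and injective $\psi$ if and only if $\rho$ has both a quadratic block and a LINEX block.
\end{enumerate}
\end{corollary}

\subsection{Examples}
\begin{example}[Radial losses]
Let $\rho(u)=r(\|u\|_2)$ satisfy Assumption \ref{as:loss} and not be quadratic. Then $\rho$ is indecomposable (Section \ref{sec:cor}). Hence the consistent transformations are $\phi(y)=\lambda Ry+b$, where $R$ is orthogonal, $\lambda>0$, and $r(\lambda\,\cdot)=c\,r$ for some $c$. For $r(t)=t^p$, every $\lambda$ is allowed. For the Huber and pseudo-Huber losses, the behavior at $0$ gives $c=\lambda^2$ and the behavior at infinity gives $c=\lambda$. Only isometries remain. With a fixed Huber threshold, offset transfer is therefore consistent, while scale transfer is not.
\end{example}

\begin{example}[Coordinatewise losses]
For $\rho(u)=\sum_i|u_i|^p$ with $p>1$ and $p\ne2$, the consistent transformations are the affine maps that permute and rescale the coordinates. For a scalar expectile loss of level other than $1/2$, they are the affine maps with positive slope.
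\end{example}

\begin{example}[Exponential losses]
For a scalar loss \eqref{eq:expblock} with $\kappa\ne0$, the consistent transformations are
\[
\phi(y)=\kappa^{-1}\log(\lambda e^{\kappa y}+\mu),\qquad\lambda>0,\ \mu\ge0.
\]
For $\rho(u)=e^{u_1}-u_1-1+u_2^2$, the map $\phi(y)=(y_1,y_2+e^{y_1})$ is a consistent non-affine diffeomorphism of $\R^2$.
\end{example}

\section{Conclusions}
We determined the consistent transformation functions for a broad class of convex losses in every output dimension. The affine structure found in \cite{MFHY} persists after a coordinatewise exponential link, and the block structure of the loss dictates which linear parts may depend on the source features.

The theorem does not cover all convex losses. Assumption \ref{as:loss} cannot simply be removed, since the absolute loss admits every monotone bijection of $\R$. Losses that violate it, losses that are not functions of the residual, and restricted output domains are not classified here.

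\clearpage
\appendix
\renewcommand{\theequation}{S.\arabic{equation}}
\setcounter{equation}{0}
\begin{center}\Large Supplementary Material\end{center}

\section{Proofs}
Assumption \ref{as:loss} is in force throughout. It is inherited by the blocks and by $\sigma$. We write $u\cdot v=\sum_ju_jv_j$, without conjugation, also for complex vectors.

The loss is coercive, and $V=\nabla\rho$ is continuous, with $V(0)=0$ and $u\cdot V(u)\ge\rho(u)>0$ for $u\ne0$. If $V(u)=V(u')$, then $\rho$ is affine on the segment $[u,u']$, so $u=u'$ whenever $u\in B$. By invariance of domain, $V$ maps $B$ homeomorphically onto an open neighborhood of $0$.

The Hessian $H$ of $\rho$ is understood as a distribution. It is a symmetric positive semidefinite matrix of measures. For real $w\ne0$, strict convexity implies that $w\cdot Hw$ vanishes on no nonempty open subset of $B$.

\subsection{Reduction to a Functional Equation}\label{sec:equation}
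\begin{lemma}\label{lem:equation}
Under Assumption \ref{as:cons}, $\psi\circ\phi=\id$, the map $\phi$ is a homeomorphism onto an open set, and there are invertible matrices $C(a)$ such that
\begin{equation}\label{eq:fe}
V(\phi(y)-\phi(a))=C(a)V(y-a)\qquad(y,a\in\R^d).
\end{equation}
\end{lemma}
\begin{proof}
Constant $Y$ gives $\psi\circ\phi=\id$. Fix $a$ and put $v(y)=V(y-a)$. Choose $y_0,\dots,y_d\in a+B$ such that the $v(y_j)$ span $\R^d$ and sum to zero. If $Y$ is uniform on these points, its risk is stationary at $a$ and strictly convex near $a$, so $T(Y)=\{a\}$. Take $g\in T(\phi(Y))$ and put $\tilde v(y)=V(\phi(y)-g)$. Then $\psi(g)=a$ and $\sum_j\tilde v(y_j)=0$.

By consistency and the first-order conditions, every finite linear relation with nonnegative coefficients among values of $\tilde v$ also holds among the corresponding values of $v$. Adding a large multiple of $\sum_j\tilde v(y_j)=0$ shows that the coefficients at $y_0,\dots,y_d$ may have any sign. Hence $\tilde v(y_j)\mapsto v(y_j)$ extends to a linear map from the span of the $\tilde v(y_j)$ onto $\R^d$. That span must be $\R^d$, and the map is invertible. Call it $C(a)^{-1}$.

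For any $y$, expressing $-\tilde v(y)$ through the $\tilde v(y_j)$ now gives $\tilde v(y)=C(a)v(y)$. The choice $y=a$ yields $g=\phi(a)$, which proves \eqref{eq:fe}. Letting $y\to a$ shows that $\phi$ is continuous. It is injective, so invariance of domain completes the proof.
\end{proof}

\subsection{Smoothness of the Transformation}
We use the theorem of \cite{Goldbring}: \emph{every locally Euclidean local topological group is locally isomorphic to a Lie group}. We also use the classical fact that continuous local homomorphisms between Lie groups are smooth.

\begin{lemma}\label{lem:smooth}
In Lemma \ref{lem:equation}, $\phi$ is a $C^\infty$ diffeomorphism onto its image, and $a\mapsto C(a)$ is $C^\infty$.
\end{lemma}
\begin{proof}
Call a homeomorphism $\Phi$ from an open set $O$ onto an open set a \emph{symmetry on $O$} if it satisfies \eqref{eq:fe} for $y,a\in O$ with some matrices $C_\Phi(a)$. These are invertible, because the left-hand sides span $\R^d$. If $y_1,\dots,y_d\in O$ are such that the $V(y_j-a)$ are independent, then
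\begin{equation}\label{eq:C}
C_\Phi(a)=\bigl[V(\Phi(y_j)-\Phi(a))\bigr]_{j}\,\bigl[V(y_j-a)\bigr]_{j}^{-1},
\end{equation}
where the brackets denote matrices with the given columns. Translations are symmetries, and so are inverses and compositions of symmetries. We construct a local group of symmetries. The first two steps deal with the shrinking of domains under composition.

\emph{Step 1: symmetries fixing $0$.}
Let $B_r$ be the open ball of radius $r$ about $0$, and rescale so that $\bar B_3\subset B$. For $C$ in a small neighborhood $\mathcal U$ of $I$, the map $\Phi_C=V^{-1}\circ C\circ V$ is defined on $\bar B_3$ and depends continuously on $C$ in the uniform norm. For $1\le r\le2$, let
\[
K_r=\{C\in\mathcal U:\Phi_C\text{ is a symmetry on }B_r\}.
\]
These sets decrease with $r$, and they are closed in $\mathcal U$ by \eqref{eq:C}. For $r<r'$, choose a neighborhood $\mathcal U'\subset\mathcal U$ of $I$, stable under inversion, on which $\Phi_C(B_r)\subset B_{r'}$. Composing one factor at a time gives the following property.
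\begin{quote}
(P) If $C_1,\dots,C_n\in K_{r'}$ and all products $C_j\cdots C_1$ lie in $\mathcal U'$, then $C_n\cdots C_1\in K_r$. If $C\in K_{r'}\cap\mathcal U'$, then $C^{-1}\in K_r$.
\end{quote}

\emph{Step 2: stabilization.}
We follow the proof of the closed subgroup theorem. For $1<r\le2$, let $\fk_r$ be the set of matrices $M$ such that, for each $s\in[1,r)$, we have $e^{tM}\in K_s$ for all small $|t|$. Let $M_1,\dots,M_m\in\fk_r$ and $s<r$. The product formula
\[
e^{\sum_jt_jM_j}=\lim_{n\to\infty}\Bigl(\prod_je^{t_jM_j/n}\Bigr)^n,
\]
property (P) and closedness show that $e^{\sum_jt_jM_j}\in K_s$ for all small $(t_j)$. Thus $\fk_r$ is a linear space, and $e^M\in K_s$ for all small $M\in\fk_r$. These spaces decrease with $r$, so there are $r_1<r_2$ with $\fk_{r_1}=\fk_{r_2}=:\fk$.

We claim that every $C\in K_{r_1}$ near $I$ equals $e^M$ for a small $M\in\fk$. Otherwise, there are $e^{M_n}e^{N_n}\in K_{r_1}$ with $M_n\in\fk$ and $0\ne N_n\in\fk^\perp$ tending to $0$, and with $N_n/\|N_n\|\to N$. Let $s<s'<r_1$. For large $n$ we have $e^{-M_n}\in K_{r_1}$, so (P) gives $e^{N_n}\in K_{s'}$. By (P) again,
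\[
e^{tN}=\lim_n\,(e^{N_n})^{\lfloor t/\|N_n\|\rfloor}\in K_s
\]
for small $t>0$. As $s<r_1$ is arbitrary, the statement on inverses extends this to small $t<0$. Hence the unit vector $N\in\fk^\perp$ lies in $\fk$, a contradiction.

So each $K_s$ with $r_1\le s<r_2$ coincides near $I$ with the manifold $K=\{e^M:M\in\fk\text{ small}\}$. By (P), $K$ is a local Lie group of matrices.

\emph{Step 3: the local group.}
Fix $s\in(r_1,r_2)$. Let $G$ consist of the maps $b+\Phi_{e^M}$, parametrized by $(b,M)$ in a small neighborhood of $0$ in $\R^d\times\fk$. They are symmetries on $B_s$, and their restrictions to $B_1$ determine the parameters. Conversely, a symmetry $\Phi$ on $B_{r_1}$ that is uniformly close to the identity equals $\Phi(0)+\Phi_{C_\Phi(0)}$ there. By \eqref{eq:C} and Step 2, it is the restriction of an element of $G$ whose parameters depend continuously on $\Phi$.

This applies to compositions and inverses of elements near the identity. Thus a neighborhood of the identity in $G$ is a locally Euclidean local group. By \cite{Goldbring}, we may identify it, after shrinking, with a neighborhood of the identity in a Lie group of dimension $d+\dim\fk$.

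The inclusions of the translations and of $K$ into $G$ are injective continuous local homomorphisms, hence smooth immersions. Their Lie algebras meet only in $0$, because no nontrivial translation fixes $0$. Counting dimensions shows that $(b,M)$ is a smooth chart. Consequently, the evaluation $\Phi\mapsto\Phi(0)=b$ is smooth, and a one-parameter subgroup along which it has zero initial derivative lies in $K$ and fixes $0$.

\emph{Step 4: conclusion.}
For small $w$, the map $\Psi_w=\phi^{-1}(\phi(\cdot)+w)$ is a symmetry on $B_2$ close to the identity. Hence $w\mapsto\Psi_w$ is a continuous local homomorphism into $G$, and $w\mapsto\Psi_w(0)=\phi^{-1}(\phi(0)+w)$ is smooth. Its differential at $0$ is injective, since $\Psi_w$ does not fix $0$ for $w\ne0$. Thus $\phi$ is a smooth diffeomorphism near $0$. The same argument applies to $\phi(a+\cdot)$ for each $a$.

The components of $V$ are linearly independent, so there is an $\R^d$-valued test function $\chi$ with $\int V\chi^\top=I$. Then
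\[
C(a)=\int V(\phi(a+u)-\phi(a))\,\chi(u)^\top du.
\]
The substitution $v=\phi(a+u)-\phi(a)$ moves all dependence on $a$ into smooth factors. Hence $C$ is smooth.
\end{proof}

\subsection{Infinitesimal Symmetries}
Let $\fg=\fg(\rho)$ be the space of smooth vector fields $\xi$ on $\R^d$ such that, for each $a$, there is a matrix $M(a)$ with
\begin{equation}\label{eq:inf}
H(u)\{\xi(a+u)-\xi(a)\}=M(a)V(u)
\end{equation}
as distributions in $u\in\R^d$. This space is translation invariant and contains the constant fields. Testing against $\chi$ shows that $M$ is smooth. With
\[
U(y,a)=V(y-a),\qquad X_\xi=\xi(y)\cdot\nabla_y+\xi(a)\cdot\nabla_a,
\]
Eq.~\eqref{eq:inf} is equivalent to $X_\xi U=M(a)U$ on $\R^{2d}$.

For consistent $\phi$, the pullback $\eta=\phi^*\xi=(D\phi)^{-1}\xi\circ\phi$ of $\xi\in\fg$ also lies in $\fg$. Indeed, applying $X_\eta$ to \eqref{eq:fe} gives
\[
M(\phi(a))C(a)U=(\eta\cdot\nabla C)(a)\,U+C(a)X_\eta U.
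\]

Since $h_\kappa(y)-h_\kappa(a)=e^{\kappa a}h_\kappa(y-a)$, there is a smooth positive diagonal matrix $\Lambda(a)$ such that
\begin{equation}\label{eq:link}
\nabla\sigma(h(y)-h(a))=\Lambda(a)V(y-a).
\end{equation}
Let $\ft$ be the space of fields that are constant in the coordinates $z=h(y)$. For $\xi\in\ft$, the operator $X_\xi$ annihilates the left-hand side of \eqref{eq:link}. Hence $\ft\subset\fg$.

An \emph{exponential polynomial} is a finite sum $\sum_\alpha e^{\alpha\cdot y}p_\alpha(y)$ with $\alpha\in\mathbb C^d$ and vector-valued polynomials $p_\alpha$. The complex span of its translates is finite-dimensional. It contains all derivatives and, for each $\alpha$ that occurs, a function $e^{\alpha\cdot y}w$ with $w\ne0$. Part (b) below is Levi-Civita's classical argument.

\begin{lemma}\label{lem:finite}
\begin{enumerate}
\item[(a)] A smooth field $\eta$ with $H\eta=0$ on an open subset of $B$ vanishes there.
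\item[(b)] If $f$ is smooth on $\R^d$ and the restrictions of its translates to $B$ span a finite-dimensional space, then $f$ is an exponential polynomial.
\item[(c)] The elements of $\fg$ are exponential polynomials, and $\dim\fg\le d+d^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Near a point where $\eta\ne0$, choose coordinates in which $\eta$ is constant. The equation says that $V$ is constant along integral curves, contradicting injectivity.

(b) Write $f(a+u)=\sum_jc_j(a)f_j(u)$ for $u\in B$, with finitely many smooth $f_j$. Differentiating at $u=0$ shows that all derivatives of $f$ lie in one finite-dimensional space. So $f$ satisfies a linear differential equation with constant coefficients in each variable.

(c) By (a), the restriction of $\xi\in\fg$ to $B$ is determined linearly by $(\xi(0),M(0))$. Translation invariance and (b) show that $\xi$ is an exponential polynomial. It is therefore determined by this restriction.
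\end{proof}

\subsection{Indecomposable Losses}
\begin{lemma}\label{lem:split}
Let $\rho$ be indecomposable.
\begin{enumerate}
\item[(a)] If $w\ne0$ is real and $w\cdot V$ is invariant under translations along a linear hyperplane, then $d=1$.
\item[(b)] If $Hw=e^{\alpha\cdot u}n$ for complex vectors $w\ne0$, $n$ and $\alpha$, then $d=1$ and $\rho$ is flat with $\kappa=\alpha$.
\item[(c)] If $N$ is a real matrix and $NV$ is a gradient, then $N$ is a multiple of $I$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The hyperplane does not contain $w$, since $w\cdot V(w)>0=w\cdot V(0)$. For $v$ in the hyperplane, integration along $w$ gives $\rho(v+tw)=\rho(v)+\rho(tw)$. This is a decomposition unless $d=1$.

(b) The measure $\bar w\cdot Hw=e^{\alpha\cdot u}\,\bar w\cdot n$ is nonnegative and nonzero, so $\alpha$ is real. Taking real or imaginary parts, we may assume that $w$ and $n$ are real and nonzero. Then (a) applies to $n^\perp$, and $\rho''$ is a positive multiple of $e^{\alpha u}$.

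(c) We have $NH=HN^\top$. Integrating $H$ against a nonnegative test function that is positive on $B$ gives an inner product for which $N^\top$ is self-adjoint. So $N^\top$ is diagonalizable over $\R$. For eigenvectors $v,v'$ with different eigenvalues, $NH=HN^\top$ gives $v\cdot Hv'=0$. Thus $\rho$ decomposes along the eigenspaces, and there is only one.
\end{proof}

\begin{lemma}\label{lem:exp}
Let $\rho$ be indecomposable. If $e^{\alpha\cdot y}w\in\fg\otimes\mathbb C$ with $\alpha\ne0$ and $w\ne0$, then $d=1$ and $\rho$ is exponential with $\kappa=-\alpha$.
\end{lemma}
\begin{proof}
Put $E(u)=e^{\alpha\cdot u}-1$ and $Z=\{u\in\R^d:\alpha\cdot u=0\}$. At $a=0$, Eq.~\eqref{eq:inf} reads
\begin{equation}\label{eq:E}
E\,Hw=MV
\end{equation}
for a complex matrix $M$. For $u_0\in Z$ and a mollifier $\chi_\varepsilon$ centered at $u_0$,
\[
\int\chi_\varepsilon MV=-\int\{V-V(u_0)\}\,\partial_w(E\chi_\varepsilon)\longrightarrow0,
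\]
because $E(u_0)=0$ keeps $\partial_w(E\chi_\varepsilon)$ bounded in $L^1$. So $MV=0$ on $Z$. Let $S$ be the real span of the real and imaginary parts of the rows of $M$. Any $u\in S\cap Z$ satisfies $u\cdot V(u)=0$. Hence
\begin{equation}\label{eq:SZ}
S\cap Z=\{0\},\qquad
\operatorname{rank}M\le\dim S\le\operatorname{codim}Z\le2.
\end{equation}

On the dense open set $O=\{E\ne0\}$, the gradient $\nabla(w\cdot V)=Hw$ is continuous by \eqref{eq:E}. So is $r=\bar w\cdot Hw\ge0$, and $r>0$ on a dense open subset $O'$ of $B\cap O$. With $m=M^\top\bar w$, we have
\begin{equation}\label{eq:zeta}
m\cdot V=rE\quad\text{on }O.
\end{equation}
In particular, $M\ne0$.

\emph{Rank two is impossible.}
Suppose that $\operatorname{rank}M=2$. By \eqref{eq:SZ}, $\dim S=2$, the vectors $\alpha,\bar\alpha$ are independent, and $E:\R^d\to\mathbb C$ is an open map. The values in \eqref{eq:zeta} do not lie on a real line through $0$, so $m,\bar m$ are independent and span $S\otimes\mathbb C$. Thus
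\[
M=n_1m^\top+n_2\bar m^\top,\qquad\bar w\cdot n_1=1,\qquad\bar w\cdot n_2=0,
\]
with $n_1,n_2$ independent. Put $\theta=\bar E/E$ and $\omega=n_1+\theta n_2$. Eqs.~\eqref{eq:E} and \eqref{eq:zeta} give $Hw=r\omega$ on $O'$.

Regarded as a one-form, $r\omega$ is closed. Taking the wedge product of the distributional identity $d(r\omega)=0$ with the smooth form $\omega$ gives $d\theta\wedge n_1\wedge n_2=0$ on $O'$. Hence the span of $n_1,n_2$ contains all the vectors
\[
\frac{\nabla\theta}{\theta}=\Bigl(1+\frac1{\bar E}\Bigr)\bar\alpha-\Bigl(1+\frac1E\Bigr)\alpha.
\]
Since $E(O')$ is open, this span contains $\alpha$ and $\bar\alpha$, and therefore $\beta=\operatorname{Im}\alpha$.

Next, apply $\partial_w$ to the identity $\bar m\cdot V=\theta\,(m\cdot V)$, use $\partial_wV=r\omega$, and divide by $r\bar E$. The result is
\[
\frac{\bar m\cdot n_1}{\bar E}+\frac{\bar m\cdot n_2-m\cdot n_1}{E}-(m\cdot n_2)\frac{\bar E}{E^2}
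=(\bar\alpha\cdot w)\Bigl(1+\frac1{\bar E}\Bigr)-(\alpha\cdot w)\Bigl(1+\frac1E\Bigr).
\]
The functions $1$, $1/E$, $1/\bar E$ and $\bar E/E^2$ are linearly independent on $E(O')$. Comparing the coefficients of the first and the last gives $\beta\cdot w=0$ and $m\cdot n_2=0$. As $\beta$ is real, $\bar w\cdot\beta=0$, so $\beta$ is a multiple of $n_2$. Then $\beta\cdot m=0$, which means $\beta\perp S$. The plane $S$ contains a nonzero vector orthogonal to $\operatorname{Re}\alpha$. This vector lies in $Z$, contradicting \eqref{eq:SZ}.

\emph{Rank one.}
Now $Hw$ takes values in a fixed complex line on $O$. Pairing with $\bar w$ shows that $Hw=rn$ for a constant vector $n$. Multiplying $w$ by $i$ if necessary, assume that $w'=\operatorname{Re}w\ne0$. Then $\nabla(w'\cdot V)=r\operatorname{Re}n$ on $O$. A line that meets $O$ leaves it only at isolated points. By continuity, $w'\cdot V$ is therefore invariant along $(\operatorname{Re}n)^\perp$, and Lemma \ref{lem:split}(a) gives $d=1$.

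By \eqref{eq:zeta}, $E/m$ is real near $0$. Its first two derivatives show that $\alpha$ is real. On each half-line, \eqref{eq:E} becomes $V'/V=p\alpha/(e^{\alpha u}-1)$, with the same real constant $p$. The solutions are $|V|=c_\pm|h_{-\alpha}|^p$, and $p>0$ because $V(u)\to0$ as $u\to0$.
\end{proof}

\begin{lemma}\label{lem:indec}
Let $\rho$ be indecomposable. In the coordinates $z=h(y)$, every element of $\fg$ is an affine field $Lz+b$. If moreover $L^2=0$, then $L=0$.
\end{lemma}
\begin{proof}
If $\rho$ is exponential with $\kappa\ne0$, then $\fg$ contains $\partial_z$ and $\partial_y=(1+\kappa z)\partial_z$. These span $\fg$ by Lemma \ref{lem:finite}(c), and both claims follow. Otherwise $h=\id$, and $\fg$ consists of polynomials by Lemmas \ref{lem:finite}(c) and \ref{lem:exp}.

For a linear field $Ly\in\fg$, Eq.~\eqref{eq:inf} gives $\nabla(V\cdot Lu)=(M+L^\top)V$. By Lemma \ref{lem:split}(c), there is a scalar $\gamma$ with
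\begin{equation}\label{eq:euler}
V(u)\cdot Lu=\gamma\rho(u).
\end{equation}
If $L^2=0$, a nonzero $u\in\ker L$ shows that $\gamma=0$. Then $\rho$ is constant along every curve $e^{tL}u=u+tLu$, and coercivity forces $L=0$.

Suppose that $\fg$ has an element of degree at least two. Differentiating and removing constants, we obtain $\frac12Q(y,y)+Ly\in\fg$ with $Q\ne0$ symmetric and bilinear. Differentiating once more shows that every $L_a=Q(a,\cdot)$ lies in $\fg$. By \eqref{eq:euler}, there is $c\in\R^d$ such that
\begin{equation}\label{eq:Q}
V(u)\cdot Q(a,u)=(c\cdot a)\rho(u)\qquad(a,u\in\R^d).
\end{equation}

If $c=0$, the matrices $e^{tL_a}$ preserve $\rho$. They generate a bounded group, which preserves an inner product. The form $\langle Q(a,u),v\rangle$ is then symmetric in $(a,u)$ and antisymmetric in $(u,v)$. Such a form vanishes, a contradiction.

If $c\ne0$, consider the half-space $c\cdot u>0$. There $L_u$ is invertible, since $V(v)\cdot L_uv=(c\cdot u)\rho(v)>0$ for $v\ne0$. By \eqref{eq:Q}, $V/\rho=(L_u^\top)^{-1}c$ is smooth and homogeneous of degree $-1$. Hence $H/\rho=D(V/\rho)+VV^\top/\rho^2$ is homogeneous of degree $-2$. Eq.~\eqref{eq:inf} at $a=0$ gives
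\[
\frac12\,\frac H\rho\,Q(u,u)+\frac H\rho\,Lu=M\,\frac V\rho.
\]
The first term has degree $0$ and the others have degree $-1$, so the first term vanishes. By Lemma \ref{lem:finite}(a), $Q(u,u)=0$ on an open set, again a contradiction.
\end{proof}

\subsection{Interaction between Blocks}
\begin{lemma}\label{lem:all}
In the coordinates $z=h(y)$, every element of $\fg$ has the form $Lz+b$ with $L=\operatorname{diag}(L_0,\dots,L_k)$ on $\Y_0\oplus\dots\oplus\Y_k$. For $i\ge1$, $L_i^2=0$ implies $L_i=0$. Every field of this form with $L_1=\dots=L_k=0$ belongs to $\fg$.
\end{lemma}
\begin{proof}
For the moment, let $i$ and $j$ run over all the indecomposable blocks, flat or not. The $i$-th block of \eqref{eq:inf} is
\begin{equation}\label{eq:row}
H_i(u_i)\{\xi_i(a+u)-\xi_i(a)\}=\sum_jM_{ij}(a)V_j(u_j).
\end{equation}
After testing in $u_i$, both sides are continuous in the other variables, so we may fix their values. For $j\ne i$, subtraction gives
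\begin{equation}\label{eq:cross}
H_i(u_i)\{\xi_i(a+u_i+u_j)-\xi_i(a+u_i)\}=M_{ij}(a)V_j(u_j).
\end{equation}
We claim that if $\xi_i$ depends on $y_j$, then both blocks are flat.

For suitable $a$ and $u_j$, the expression in braces in \eqref{eq:cross} is a nonzero function $P(u_i)$. The product of $H_i$ with any translate of $P$ is constant. By Lemma \ref{lem:finite}(a), that constant determines the translate on a fixed ball, so $P$ is an exponential polynomial by Lemma \ref{lem:finite}(b). Hence $H_ie^{\alpha\cdot u_i}w$ is constant for some $\alpha$ and some $w\ne0$. Block $i$ is flat by Lemma \ref{lem:split}(b).

In particular, $H_i$ is a smooth positive scalar function, and we may put $u_i=0$ in \eqref{eq:cross}. For suitable $a$, the function $f(u_j)=\xi_i(a+u_j)$ is nonconstant and satisfies
\[
f(v+u_j)-f(v)=q(v)\cdot V_j(u_j)
\]
for some vectors $q(v)$. So all translates of $\nabla f$ have the form $H_jq$ with $q$ constant. By Lemma \ref{lem:finite}(b), $H_jw=e^{\alpha\cdot u_j}n$ for some $\alpha$ and some nonzero $w,n$. Block $j$ is flat by Lemma \ref{lem:split}(b), and the claim follows.

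Return to the indexing $\Y_0,\dots,\Y_k$, and let $\rho_i$ be the restriction of $\rho$ to $\Y_i$. By the claim, $\xi_i$ depends only on $y_i$, and \eqref{eq:row} shows that $\xi_i\in\fg(\rho_i)$. Conversely, any such fields combine to an element of $\fg$. For $i\ge1$, apply Lemma \ref{lem:indec}. On $\Y_0$, the map $\nabla\sigma_0$ is linear and invertible. By \eqref{eq:link}, a field expressed as $\hat\xi$ in the coordinates $z$ therefore belongs to $\fg(\rho_0)$ exactly when
\[
\hat\xi(z)-\hat\xi(z')=\hat M(z')(z-z')
\]
for some matrices $\hat M(z')$. This holds exactly when $\hat\xi$ is affine.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:finish}
\begin{proof}
Suppose that $(\phi,\psi)$ is consistent. Lemma \ref{lem:equation} gives (i).

\emph{The map $h\circ\phi\circ h^{-1}$ is affine.}
The pullback $\phi^*:\fg\to\fg$ is injective, since an exponential polynomial that vanishes on the open set $\phi(\R^d)$ is zero. It is thus bijective, and it preserves Lie brackets. Lemma \ref{lem:all} gives $[\fg,\ft]\subset\ft$, and clearly $[\ft,\ft]=0$. Hence $\fn=\phi^*\ft$ satisfies
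\[
[\fg,\fn]\subset\fn,\qquad[\fn,\fn]=0.
\]
Let $\xi=Lz+b\in\fn$. For every $t\in\ft$, we have $0=[\xi,[\xi,t]]=L^2t$. So the linear part of every element of $\fn$ has square zero. By Lemma \ref{lem:all}, $L_1=\dots=L_k=0$, and the field $L^\top z$ belongs to $\fg$. Its bracket with $\xi$ lies in $\fn$ and has the symmetric linear part $\pm(LL^\top-L^\top L)$, which must therefore vanish. So $L$ is normal and nilpotent, and $L=0$.

We have shown that $\phi^*\ft\subset\ft$. This means that $h\circ\phi\circ h^{-1}$ has constant differential on the convex set $h(\R^d)$. Hence (ii) holds with an invertible $A$.

\emph{The matrix $A$ is admissible.}
By \eqref{eq:fe} and \eqref{eq:link}, there are matrices $C'(z')$ with
\[
\nabla\sigma(A(z-z'))=C'(z')\nabla\sigma(z-z')\qquad(z,z'\in h(\R^d)).
\]
Arbitrarily small values of $z-z'$ determine $C'(z')$, so this matrix does not depend on $z'$. Every vector is a difference of two points of $h(\R^d)$. Therefore
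\begin{equation}\label{eq:lin}
\nabla\sigma(Az)=C'\nabla\sigma(z)\qquad(z\in\R^d).
\end{equation}

Let $\Pi_l$ be the coordinate projection onto $\Y_l$, and put $F_l(z)=\sigma_l(\Pi_lAz)$. By \eqref{eq:lin}, $\nabla F_l=N\nabla\sigma$ with $N=A^\top\Pi_lC'$. Writing $H_i$ now for the Hessian of $\sigma_i$, symmetry of the Hessian of $F_l$ gives
\[
N_{ij}H_j(z_j)=H_i(z_i)N_{ji}^\top\qquad(i\ne j).
\]
The two sides depend on different variables, so they are constant. For $j\ge1$, a nonzero row of $N_{ij}$ would make $\sigma_j$ quadratic by Lemma \ref{lem:split}(b). Thus $N_{ij}=0$ for $j\ge1$, and then $N_{i0}=0$ for $i\ge1$ because $H_0$ is invertible. By Lemma \ref{lem:split}(c), $N_{ii}$ is scalar for $i\ge1$. Since $F_l\ge0$, we obtain
\[
F_l(z)=q(z_0)+\sum_{i=1}^k\gamma_i\sigma_i(z_i),
\]
with a positive semidefinite quadratic form $q$ and constants $\gamma_i\ge0$, all depending on $l$.

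For $l=0$, the function $F_0$ is quadratic, so every $\gamma_i$ is zero and $\Pi_0Az=A_0z_0$. For $l\ge1$, comparing zero sets gives
\[
\ker\Pi_lA=\ker q\oplus\bigoplus_{\gamma_i=0}\Y_i.
\]
Let $\Y'$ be a complement of $\ker q$ in $\Y_0$. Then $\Pi_lA$ maps $\Y'\oplus\bigoplus_{\gamma_i>0}\Y_i$ isomorphically onto $\Y_l$, and $\sigma_l$ is additive over the images of the summands. Since $\sigma_l$ is indecomposable and not quadratic, $\Y'=0$ and exactly one $\gamma_i$ is positive. Call its index $\pi(l)$. The map $\pi$ is onto because $A$ is injective. Hence $A$ is admissible.

\emph{Sufficiency.}
Assume (i) and (ii). Differentiating $\sigma_l\circ A_l=c_l\sigma_{\pi(l)}$ and using the linearity of $\nabla\sigma_0$ gives \eqref{eq:lin} with an invertible $C'$. Let $Y$ have finite risks as in the theorem. By convexity, they may be differentiated under the expectation. Take $g\in T(\phi(Y))$ and put $z=A^{-1}(h(g)-b)$. The condition $\E V(\phi(Y)-g)=0$, together with \eqref{eq:link} and \eqref{eq:lin}, gives
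\[
\E\,\nabla\sigma(h(Y)-z)=0.
\]
On a block with $\kappa\ne0$, the coordinate of $z$ must lie in the open half-line $h_\kappa(\R)$. Otherwise, that coordinate of the integrand would have a constant strict sign. So $z=h(a)$ for some $a$. Then $g=\phi(a)$ and $\psi(g)=a$, and \eqref{eq:link} shows that $a\in T(Y)$.
\end{proof}

\subsection{Proofs for Section 3}\label{sec:cor}
\begin{proof}[Proof of Corollary \ref{cor}]
(a) If no block has $\kappa\ne0$, then $h=\id$. Otherwise, take $A=I$, and take $b=1/\kappa$ on one such block and $b=0$ elsewhere. The corresponding component of $\phi$ is $\kappa^{-1}\log(e^{\kappa y}+1)$, which is not affine. Such a block is never even, since its derivative is bounded on exactly one half-line.

(b) Given a LINEX coordinate $y_i$ and a quadratic coordinate $y_j$, the map that adds $h_\kappa(y_i)$ to $y_j$ is a consistent non-affine bijection.

Conversely, let $\psi$ be injective. Then $\psi\circ\phi\circ\psi=\psi$ shows that $\phi$ is onto. So $z\mapsto Az+b$ is an automorphism of the polyhedron $h(\R^d)$, which is defined by $1+\kappa_iz_i>0$ for the blocks with $\kappa_i\ne0$. It permutes the facets. Hence each such $e^{\kappa_i\phi_i(y)}$ is a positive multiple of some $e^{\kappa_jy_j}$, and these components of $\phi$ are affine.

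On a non-flat block $l$ with identity link, $\phi_l=A_lh(y)_{\pi(l)}+b_l$ is onto only if block $\pi(l)$ also has identity link. Thus $\phi_l$ is affine. A non-affine component must therefore belong to a quadratic block. It is affine in the flat coordinates of $h(y)$, so one of these must be a LINEX coordinate.
\end{proof}

\begin{proof}[Indecomposability of non-quadratic radial losses]
A decomposition gives nonzero $v,v'$ with $v\cdot Hv'=0$. Integration against a nonnegative radial test function that is positive on $B$ shows that $v\perp v'$. By orthogonal invariance, the identity then holds for all orthogonal pairs, so $H=fI$ for a distribution $f$. For $i\ne j$, we have $\partial_jf=\partial_jH_{ii}=\partial_iH_{ij}=0$. Hence $f$ is constant and $\rho$ is quadratic.
\end{proof}

\end{document}
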